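# Solving Monotone Linear Complementarity Problems over Symmetric Cones with Logarithmically Many Matrix Inversions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $V$ be a Euclidean Jordan algebra of dimension $n$ whose simple factors have rank at most $\rho$. We consider a monotone linear complementarity problem over its symmetric cone that has a solution of size at most a known number $R$. We give a randomized penalty and rescaling method that finds an $\epsilon$-solution in $O(\log(nR/\epsilon))$ phases. In exact real arithmetic, a phase costs one inversion and one multiplication of $n\times n$ matrices, and an expected $O(\sqrt\rho\,n^2\log^4n)$ further operations. If matrices can be multiplied in $O(n^\omega)$ operations, the expected total is therefore $O(n^\omega\log(nR/\epsilon))$ on every symmetric cone when $\omega>9/4$, and on products of orthants and second-order cones for every $\omega>2$. For linear programming, this removes the terms other than $n^\omega$ from the bounds of Cohen, Lee and Song and of Jiang, Song, Weinstein and Zhang.

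**Key words:** *symmetric cone, linear complementarity problem, penalty method, rescaling, matrix multiplication time*

**Mathematics Subject Classification:** *65K10, 90C05, 90C33, 90C60*

## 1 Introduction

The monotone linear complementarity problem over a symmetric cone (SCLCP, see Section 2) contains the optimality conditions of linear, convex quadratic, second-order cone and semidefinite programming. We study how much more it costs to solve this problem than to invert a matrix of the same size. Throughout, $n$ is the dimension of the cone and $r$ is its rank.

Extending the work of Wang and Yang [24], Zhai, Li, Meng, Kong and Tao [25] approximated the SCLCP by the power penalty equation $\mathcal M(x)-\mu(x^-)^{1/k}=-q$. They proved an $O(\mu^{-k})$ error bound for strongly monotone Z-transformations on simple algebras, and left the numerical solution for future work. A smoothing penalty method for second-order cones appears in [19]. For general symmetric cones, the standard complexity bound is $O(\sqrt r\log(1/\epsilon))$ Newton steps, each with a new matrix. It holds for interior point methods [14] and, for conic programs, for a smoothing Newton method [11]. For quadratic programs with symmetric M-matrices, Vladu [23] lowered the exponent from $1/2$ to $1/3$.

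Another line of work updates the inverse of the Newton matrix instead of recomputing it. Suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Up to subpolynomial factors and a logarithm of the accuracy, Cohen, Lee and Song [9] solve linear programs in
$$n^\omega+n^{2.5-\alpha/2}+n^{2+1/6}$$
operations, where $\alpha$ is the dual exponent of matrix multiplication; see also [3, 17]. Jiang, Song, Weinstein and Zhang [16] reduced the last term to $n^{2+1/18}$. For semidefinite programs with one dense block, the bound of [15] is $n^\omega+n^{9/4}$ in our notation. These results leave open whether linear programming can be done in matrix multiplication time whatever the value of $\omega$, a question emphasized in [16].

We show that it can, and we treat all solvable monotone SCLCPs with a known bound $R$ on the size of a solution. Let $\rho$ be the largest rank of a simple factor. Our randomized algorithm has $O(\log(nR/\epsilon))$ phases. Each phase inverts one matrix, forms one matrix product, and performs an expected $O(\sqrt\rho\,n^2\log^4n)$ other operations (Theorem 3.7). This has three consequences.

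- On products of orthants and second-order cones, the other operations are nearly linear in the size of the dense input. The expected total is $O(n^\omega\log(nR/\epsilon))$ for every admissible $\omega>2$. The same bound holds for linear and convex quadratic programs over these cones (Corollary 3.9).
- On an arbitrary symmetric cone, the same total holds when $\omega>9/4$. This saves a factor $\sqrt r$ over solving a new Newton system at each interior point step.
- For strongly monotone problems, including those of [25], the solution itself is approximated at a cost logarithmic in the accuracy and the condition number. Neither the Z-property nor simplicity of the algebra is needed (Theorem 3.8).

All bounds count exact real operations. With $\omega\approx2.37$, the exponent for linear programming is the one already obtained in [9]. What is new there, to our knowledge, is a reduction to inversion that is valid for all $\omega>2$. Bounds that exploit sparsity or a small number of constraints, such as [21], are not superseded.

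The main step is a rescaling argument. In suitable coordinates, the complementarity gap can be halved by solving a convex problem over a generalized simplex to accuracy of order $1/n$. After one inversion, the matrices of this problem are contractions, so their products with vectors can be estimated from few entries.

Alternating a first-order method with rescaling is the idea of Chubanov [8] and Peña and Soheili [20], whose worst-case bounds on the number of rescalings grow with the rank. Our inner solver combines known tools: mirror-prox [18], its variance-reduced forms [2, 6], multiplicative updates on symmetric cones [5], and the entry sampling of Carmon, Jin, Sidford and Tian [7]. On the orthant and without its quadratic term, Proposition 3.4 is essentially contained in [7].

## 2 Preliminaries

The Jordan-algebraic facts stated without proof can be found in Faraut and Korányi [13].

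### 2.1 Euclidean Jordan algebras

Let $V$ be a Euclidean Jordan algebra of dimension $n\ge2$, with product $\circ$, identity $e$ and cone of squares $K$. We write $x\succeq y$ if $x-y\in K$. The algebra is a product of simple algebras $V_i$, of dimension $n_i$ and rank $r_i$. Put $\rho=\max_i r_i$. Then $\rho\le\sqrt{2n}$, and $\rho\le2$ for products of orthants and second-order cones.

Every $x$ has a spectral decomposition $x=\sum_j\lambda_j(x)f_j$ in a Jordan frame $\{f_j\}$, and scalar functions act on $x$ through its eigenvalues. Let $L(x)y=x\circ y$. We use the weighted trace and inner product
$$\operatorname{tr}x:=\operatorname{Tr}L(x),\qquad \langle x,y\rangle:=\operatorname{tr}(x\circ y).$$
On $V_i$, $\operatorname{tr}$ is $n_i/r_i\ge1$ times the sum of the eigenvalues [13, Proposition III.4.2]. In particular, $\operatorname{tr}e=n$. The inner product is associative, and $K$ is self-dual for it.

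Let $\|x\|_p=(\operatorname{tr}|x|^p)^{1/p}$ and $\|x\|_\infty=\max_j|\lambda_j(x)|$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are dual to each other, and
$$\|x\|_\infty\le\|x\|_2\le\|x\|_1,\qquad \|x\|_\infty\le\|x\|_p\le n^{1/p}\|x\|_\infty. \tag{2.1}$$
Norms of linear maps are those induced by $\|\cdot\|_2$.

Fix an orthonormal basis $e_1,\dots,e_n$ consisting of bases of the simple factors. Our choice of weights gives
$$\sum_{l=1}^ne_l^2=e,\qquad \sum_{l=1}^n|\langle x,e_l\rangle|\le\sqrt\rho\,\|x\|_1. \tag{2.2}$$
The identity holds because $\sum_l\langle e_l^2,x\rangle=\operatorname{Tr}L(x)=\langle e,x\rangle$ for all $x$. For the inequality it suffices to take $x\in V_i$. The sum is then at most
$$\sqrt{n_i}\,\|x\|_2\le\frac{n_i}{\sqrt{r_i}}\sum_j|\lambda_j(x)|=\sqrt{r_i}\,\|x\|_1.$$

For $h\in\operatorname{int}K$, the quadratic representation $P(h)=2L(h)^2-L(h^2)$ is self-adjoint and maps $K$ onto $K$. It satisfies $P(h)e=h^2$, $P(h)h^{-2}=e$, and $(P(h)x)^{-1}=P(h^{-1})x^{-1}$ for invertible $x$.

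**Theorem 2.1** (Golden–Thompson inequality [22])**.** *For all $a,h\in V$,*
$$\operatorname{tr}\exp(a+h)\le\langle\exp a,\exp h\rangle.$$

The result is stated in [22] for the usual trace. The weighted form follows by applying it in each simple factor. All notation of this subsection will also be used for products of copies of $V$.

### 2.2 The penalized problem

Given a linear transformation $\mathcal M:V\to V$ and $q\in V$, the SCLCP asks for $x$ such that
$$x\in K,\qquad y=\mathcal M(x)+q\in K,\qquad\langle x,y\rangle=0. \tag{2.3}$$
We call $x$ an *$\epsilon$-solution* if
$$x\succeq-\epsilon e,\qquad y=\mathcal M(x)+q\succeq-\epsilon e,\qquad\langle x,y\rangle\le\epsilon.$$
The transformation $\mathcal M$ is *monotone* if $\langle x,\mathcal M(x)\rangle\ge0$ for all $x$. It is *strongly monotone* with constant $a_0>0$ if $\langle x,\mathcal M(x)\rangle\ge a_0\|x\|_2^2$ for all $x$.

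A problem posed with the usual trace inner product takes the form (2.3) after the $V_i$-component of $y$ is divided by $n_i/r_i$. This preserves the solutions $x$, the gap and monotonicity. It changes norms and tolerances by factors polynomial in $n$, which enter our bounds only through logarithms.

Suppose that $\mathcal M$ is monotone and that $(x^*,y^*)$ solves (2.3). Expanding $\langle x-x^*,y-y^*\rangle\ge0$ gives
$$\langle x,y^*\rangle+\langle x^*,y\rangle\le\langle x,y\rangle\qquad\text{whenever } y=\mathcal M(x)+q. \tag{2.4}$$
The resolvent $\mathcal J=(I+\mathcal M)^{-1}$ exists and satisfies $\|\mathcal J\|\le1$. At $x=-\mathcal J(q)$ we have $y=-x$, so (2.4) reads $\|x\|_2^2\le\langle x,x^*-y^*\rangle$. Hence
$$\|\mathcal J(q)\|_2\le\operatorname{tr}(x^*+y^*). \tag{2.5}$$
We say that (2.3) is *well scaled* if it has a solution with $\operatorname{tr}(x^*+y^*)\le32n$.

For a Euclidean Jordan algebra $W$, let $\Delta(W)=\{z\succeq0:\operatorname{tr}z=1\}$. Put $\sigma=141n$. For $z=(z_1,\dots,z_5)\in\Delta(V^5)$, define the affine functions
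$$\begin{aligned}
\hat x&=\sigma(z_1+z_3)-\tfrac1{12}e,&\hat y&=\sigma(z_2+z_4)-\tfrac1{12}e,\\
x&=\mathcal J(\hat x+\hat y-q),&y&=\hat x+\hat y-x,\\
d_1&=x-\hat x=\hat y-y,&d_2&=\sigma(z_1+z_2)-6e.
\end{aligned}\tag{2.6}$$
Note that $y=\mathcal M(x)+q$ for every $z$. Our penalty function is
$$\Psi(z)=\frac1n\langle x,y\rangle+1000\max\{\|d_1\|_\infty,\|d_2\|_\infty\}. \tag{2.7}$$
It is convex because $\mathcal M$ is monotone. The penalty parameter stays fixed, and high accuracy will come from rescaling.

**Model of computation.** A real arithmetic operation, a comparison and a uniform random draw from $[0,1]$ each have unit cost. The simple factors are given in their standard forms, and $\mathcal M$ is given by its matrix in standard orthonormal coordinates.

We let $\omega>2$ be any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inversion then has the same cost [4].

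A Jordan product costs $O(n_i)$ in a spin factor and $O(1)$ in the exceptional factor. In a matrix factor it costs $O(r_i^{5/2})$ by [10]. A product in $V$ therefore costs $O(n\sqrt\rho)$. When $\rho$ is bounded, this needs no fast matrix multiplication.

## 3 Main Results

Throughout this section, $\mathcal M$ **is monotone**.

**Example 3.1.** The Lyapunov transformation $X\mapsto AX+XA^T$ on real symmetric matrices is monotone when $A+A^T$ is positive semidefinite. The skew-symmetric transformations that arise from primal-dual pairs of linear programs are also monotone.

We begin with two lemmas for the inner solver. Let $W$ be a Euclidean Jordan algebra of dimension $N\ge2$, and put $\mathcal Z=\Delta(W)\times\Delta(W)$. For $a=(a',a'')\in W\times W$, define
$$\Phi(a)=\log\operatorname{tr}\exp a'+\log\operatorname{tr}\exp a'',\qquad
\Pi(a)=\Big(\frac{\exp a'}{\operatorname{tr}\exp a'},\frac{\exp a''}{\operatorname{tr}\exp a''}\Big).$$
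For $u\in\mathcal Z$ and $w=\Pi(a)$, the relative entropy is
$$D(u,w)=\langle u,\log u-\log w\rangle=\langle u,\log u\rangle-\langle u,a\rangle+\Phi(a), \tag{3.1}$$
with the convention $0\log0=0$.

**Lemma 3.2.** *Let $u\in\mathcal Z$ and $a,h\in W\times W$. Then*

(i) *$\Phi$ is convex, $\langle u,a\rangle\le\Phi(a)$, and $D(u,\Pi(0))\le\Phi(0)=2\log N$;*

(ii) *$\Phi(a+h)\le\Phi(a)+\langle\Pi(a),h\rangle+\|h\|_\infty^2$;*

(iii) *$D(u,\Pi(a))\ge\frac14\|u-\Pi(a)\|_1^2$.*

*Proof.* (i) Take spectral decompositions $u=\sum\lambda_if_i$ and $\Pi(a)=\sum\lambda_j'f_j'$. The two elements have equal traces, so
$$D(u,\Pi(a))=\sum_{i,j}\langle f_i,f_j'\rangle\big(\lambda_i\log(\lambda_i/\lambda_j')-\lambda_i+\lambda_j'\big)\ge0.$$
Equality holds at $u=\Pi(a)$. By (3.1), $\Phi(a)=\max_{u\in\mathcal Z}\{\langle u,a\rangle-\langle u,\log u\rangle\}$, which is convex. The eigenvalues of $u$ lie in $[0,1]$, so $\langle u,\log u\rangle\le0$. The other claims follow.

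(ii) Let $w'$ be the first component of $\Pi(a)$, and let $h'=\sum\lambda_jf_j$ be a spectral decomposition. The numbers $\langle w',f_j\rangle$ form a probability vector. Theorem 2.1 and Hoeffding's lemma give
$$\log\frac{\operatorname{tr}\exp(a'+h')}{\operatorname{tr}\exp a'}\le\log\langle w',\exp h'\rangle\le\langle w',h'\rangle+\tfrac12\|h'\|_\infty^2.$$
Add the same inequality for the second component.

(iii) By (3.1) and (ii),
$$0\le D(u,\Pi(a+h))\le D(u,\Pi(a))-\langle u-\Pi(a),h\rangle+\|h\|_\infty^2.$$
Minimize over $h$. □

The next lemma adapts the sampling of [7] to Jordan algebras. Its concentration argument is that of Ahlswede and Winter [1].

**Lemma 3.3.** *Let $U$ be a Euclidean Jordan algebra of dimension $N\ge2$ whose simple factors have rank at most $\rho$. Let $B:U\to U$ be linear with $\|B\|\le1$, and let $\beta\ge N$ be an integer. After $O(N^2)$ operations of preprocessing, one can draw, for any $u\in U$ and in $O(\beta\log N)$ operations, a random element $\widehat B(u)$ with mean $Bu$ such that*
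$$\mathbb E\|\widehat B(u)-Bu\|_\infty^2\le\frac{C_0\rho\log^2N}{\beta}\|u\|_1^2,\qquad
\|\widehat B(u)\|_\infty\le\sqrt{\rho N}\,\|u\|_1.$$
*Here $C_0$ is an absolute constant.*

*Proof.* Write $u_i=\langle u,e_i\rangle$ and $B_{li}=\langle e_l,Be_i\rangle$. Put $\widehat B(0)=0$. By homogeneity and (2.2), it suffices to assume $\sum_i|u_i|=1$ and to prove the bounds with $\sqrt\rho\|u\|_1$ replaced by $1$.

For each column $i$, precompute the cumulative sums of the probabilities
$$\pi_{li}=\frac{B_{li}^2+1/N}{\|Be_i\|_2^2+1}\ge\frac12\Big(B_{li}^2+\frac1N\Big)\ge\frac{|B_{li}|}{\sqrt N}.$$
Draw $i$ with probability $|u_i|$, then draw $l$ with probability $\pi_{li}$, and set
$$X=\operatorname{sign}(u_i)\frac{B_{li}}{\pi_{li}}\,e_l.$$
Then $\mathbb EX=Bu$ and $\|X\|_\infty\le\sqrt N$. By (2.2),
$$\mathbb EX^2=\sum_{i,l}|u_i|\frac{B_{li}^2}{\pi_{li}}e_l^2\preceq2e.$$
Let $\widehat B(u)$ be the average of $\beta$ independent copies of $X$. Binary search gives the stated cost.

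The centered element $Y=X-Bu$ satisfies $\|Y\|_\infty\le2\sqrt N$ and $\mathbb EY^2=\mathbb EX^2-(Bu)^2\preceq2e$. Let $\theta=\pm1/(2\sqrt\beta)$. Since $\exp t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E\exp(\theta Y)\preceq\Big(1+\frac1{2\beta}\Big)e.$$
Applying Theorem 2.1 to one summand at a time gives $\mathbb E\operatorname{tr}\exp(\theta\sum_{j\le\beta}Y_j)\le2N$ for both signs of $\theta$. Hence
$$\mathbb P\big(\|\widehat B(u)-Bu\|_\infty>2t/\sqrt\beta\big)\le4N\exp(-t).$$
Integrating this tail bound completes the proof. □

**Proposition 3.4.** *Let $W$ be a Euclidean Jordan algebra of dimension $N\ge2$ whose simple factors have rank at most $\rho\le N$. Let*
$$\psi(z)=\tfrac12\langle z,Qz\rangle+\langle c_1,z\rangle+\lambda_{\max}(Az+c_2),$$
*where $Q,A:W\to W$ are given by their matrices, $Q$ is self-adjoint and positive semidefinite, $\|Q\|,\|A\|\le1/2$, and $\|c_1\|_2,\|c_2\|_2\le1$. For each fixed $\nu\in(0,1]$, one can compute in $O(\sqrt\rho\,N^2\log^4N)$ operations a random $\hat z\in\Delta(W)$ such that*
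$$\mathbb E\,\psi(\hat z)\le\min_{\Delta(W)}\psi+\frac\nu N.$$

*Proof.* We have $\psi(z)=\max_{w\in\Delta(W)}\mathcal F(z,w)$, where
$$\mathcal F(z,w)=\tfrac12\langle z,Qz\rangle+\langle c_1,z\rangle+\langle w,Az+c_2\rangle.$$
Let $F=(\nabla_z\mathcal F,-\nabla_w\mathcal F)$. This is an affine map on $W\times W$, and its linear part $B$ satisfies $\|B\|\le1$. By (2.1), $\|Bu\|_\infty\le\|u\|_1$.

*The iteration.* We use the variance-reduced mirror-prox scheme of [2]. Set
$$\eta=\frac1{12},\qquad m=\lceil N/\sqrt\rho\,\rceil+1,\qquad\alpha=\frac1m,\qquad\zeta=\frac\nu{28N}.$$
Let $T$ be the least multiple of $m$ with $T\ge144N\log N/\nu$. Apply Lemma 3.3 to $B$ on $W\times W$. Choose $\beta=O(\sqrt\rho N\log^2N)$ with $\beta\ge2N$ large enough that
$$\mathbb E\|\widehat B(u)-Bu\|_\infty^2\le\alpha\|u\|_1^2. \tag{3.2}$$

For each point $w=\Pi(a)$ below, the algorithm stores $a$ and computes only an approximation $\tilde w\in\mathcal Z$ with $\|\tilde w-w\|_1\le\zeta$. We describe this approximation at the end of the proof.

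Start with $a_1=\bar a=0$. For $t=1,\dots,T$, write $w_t=\Pi(a_t)$, $v_t=\Pi(b_t)$ and $p=\Pi(\bar a)$. Using fresh samples each time, compute
$$\begin{aligned}
g_t'&=F(\tilde p)+\widehat B(\tilde w_t-\tilde p),&b_t&=(1-\alpha)a_t+\alpha\bar a-\eta g_t',\\
g_t&=F(\tilde p)+\widehat B(\tilde v_t-\tilde p),&a_{t+1}&=(1-\alpha)a_t+\alpha\bar a-\eta g_t.
\end{aligned}$$
After each block of $m$ steps, replace $\bar a$ by the average of the $m$ elements $a_{t+1}$ produced in that block. The output $\hat z$ is the first component of $T^{-1}\sum_t\tilde v_t$.

*A pathwise estimate.* If $w^+=\Pi((1-\alpha)a_t+\alpha\bar a-\eta g)$, then (3.1) gives, for all $u\in\mathcal Z$,
$$\eta\langle g,w^+-u\rangle=(1-\alpha)[D(u,w_t)-D(w^+,w_t)]+\alpha[D(u,p)-D(w^+,p)]-D(u,w^+).$$
Use this identity with $(g,w^+,u)=(g_t',v_t,w_{t+1})$, and again with $(g_t,w_{t+1},u)$. Adding the results gives
$$\begin{aligned}
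\eta\langle g_t,v_t-u\rangle={}&E_t(u)+\eta\langle g_t-g_t',v_t-w_{t+1}\rangle-D(w_{t+1},v_t)\\
&-(1-\alpha)D(v_t,w_t)-\alpha D(v_t,p),
\end{aligned}$$
where
$$E_t(u)=(1-\alpha)D(u,w_t)+\alpha D(u,p)-D(u,w_{t+1}).$$
Put $\gamma_t=\|v_t-w_t\|_1$ and $\theta_t=\|v_t-p\|_1$. Since $\alpha\le1/2$, Lemma 3.2(iii) yields
$$\eta\langle g_t,v_t-u\rangle\le E_t(u)+\eta^2\|g_t-g_t'\|_\infty^2-\frac18\gamma_t^2-\frac\alpha4\theta_t^2. \tag{3.3}$$

The function $a\mapsto D(u,\Pi(a))$ is convex. Thus, if $p^+$ is the value of $p$ after a block, $D(u,p^+)\le\alpha\sum D(u,w_{t+1})$, where the sum runs over that block. The sum of the $E_t(u)$ over a block is therefore at most the decrease of $(1-\alpha)D(u,w_t)+D(u,p)$ across it. By Lemma 3.2(i),
$$\sum_{t=1}^TE_t(u)\le2D(u,\Pi(0))\le4\log N. \tag{3.4}$$

*The sampling errors.* Let $\xi_t=g_t-F(\tilde v_t)$ and $\xi_t'=g_t'-F(\tilde w_t)$. Each has mean zero given all earlier samples. Both $\|\tilde v_t-\tilde p\|_1$ and $\|\tilde w_t-\tilde p\|_1$ are at most $\gamma_t+\theta_t+2\zeta$. So (3.2) gives
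$$\mathbb E\|\xi_t\|_\infty^2,\ \ \mathbb E\|\xi_t'\|_\infty^2\ \le\ 3\alpha\,\mathbb E(\gamma_t^2+\theta_t^2+4\zeta^2).$$
Also $\|g_t-g_t'\|_\infty\le\gamma_t+2\zeta+\|\xi_t\|_\infty+\|\xi_t'\|_\infty$. It follows that
$$\mathbb E\big(\|g_t-g_t'\|_\infty^2+\|\xi_t\|_\infty^2\big)\le\mathbb E(18\gamma_t^2+27\alpha\theta_t^2)+70\zeta^2. \tag{3.5}$$
Since $\mathbb E\langle\xi_t,v_t\rangle=0$, Lemma 3.2(i) and repeated use of Lemma 3.2(ii) give
$$\mathbb E\max_{u\in\mathcal Z}\ \eta\sum_t\langle\xi_t,u-v_t\rangle\le\mathbb E\,\Phi\Big(\eta\sum_t\xi_t\Big)\le2\log N+\eta^2\sum_t\mathbb E\|\xi_t\|_\infty^2. \tag{3.6}$$
Finally, $|\langle F(\tilde v_t)-F(v_t),v_t-u\rangle|\le4\zeta$.

Combine (3.3)–(3.6). As $\eta^2=1/144$, the negative terms in (3.3) absorb the terms in $\gamma_t$ and $\theta_t$ from (3.5). We obtain
$$\mathbb E\max_{u\in\mathcal Z}\frac1T\sum_t\langle F(v_t),v_t-u\rangle\le\frac{72\log N}T+12\zeta. \tag{3.7}$$

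Write $v_t=(v_t',v_t'')$ and $u=(u',u'')$. Since $\mathcal F$ is convex-concave,
$$\mathcal F(v_t',u'')-\mathcal F(u',v_t'')\le\langle F(v_t),v_t-u\rangle.$$
Let $u'$ minimize $\psi$, average over $t$, and maximize over $u''$. This shows that (3.7) bounds $\mathbb E\,\psi(T^{-1}\sum_tv_t')-\min\psi$. The function $\psi$ is $2$-Lipschitz on $\Delta(W)$ for $\|\cdot\|_1$. Therefore
$$\mathbb E\,\psi(\hat z)-\min\psi\le\frac{72\log N}T+14\zeta\le\frac\nu N.$$

*The cost.* By Lemma 3.3, $\|g_t\|_\infty$ and $\|g_t'\|_\infty$ are at most $3+4\sqrt{2\rho N}\le9N$. Hence every argument $a$ of $\Pi$ satisfies $\|a\|_\infty\le NT$.

Let $1/k$ be the least power of two that is at least $4(NT)^2/\zeta$. To obtain $\tilde w$, replace $\exp a$ in the definition of $\Pi(a)$ by the shifted power $(e+ka)^{1/k}$. For $|\lambda|\le NT$,
$$\exp(\lambda-\zeta/4)\le(1+k\lambda)^{1/k}\le\exp\lambda.$$
Thus $\tilde w\in\mathcal Z$ and $\|\tilde w-w\|_1\le2(\exp(\zeta/4)-1)\le\zeta$. The power is computed by $O(\log N)$ squarings, each of cost $O(N\sqrt\rho)$.

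A step therefore costs $O(\sqrt\rho N\log^3N)$, apart from the evaluation of $F(\tilde p)$. That evaluation costs $O(N^2)$ and is needed only $T/m=O(\sqrt\rho\log N)$ times. Since $T=O(N\log N)$, the stated bound follows. □

We return to the SCLCP. For a well scaled problem, it is enough to minimize $\Psi$ to within an additive constant.

**Lemma 3.5.** *Suppose that (2.3) is well scaled. Then*

(i) *$\min_{\Delta(V^5)}\Psi\le9$;*

(ii) *if $\Psi(z)\le10$, then $\langle x,y\rangle\le10n$ and $\|d_1\|_\infty,\|d_2\|_\infty\le1/72$.*

*Proof.* (i) Consider the pairs $u,v\in\operatorname{int}K$ such that
$$v-\tfrac1{12}e=\mathcal M(u-\tfrac1{12}e)+q.$$
One of them is $(\bar u,\bar v)=(x^*+\frac1{12}e,\,y^*+\frac1{12}e)$, and $\langle\bar u,\bar v\rangle\le33n/12$. For every such pair, monotonicity gives
$$\operatorname{tr}(u+v)\le12\big(\langle u,\bar v\rangle+\langle\bar u,v\rangle\big)\le12\langle u,v\rangle+33n. \tag{3.8}$$

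Some pair satisfies $v=9u^{-1}$. This is the existence of the central path (cf. [14]), and we recall the argument. By (3.8), the function
$$\langle u,v\rangle-9\operatorname{tr}\log u-9\operatorname{tr}\log v$$
has compact sublevel sets on the set of pairs. At a minimizer,
$$v-9u^{-1}+\mathcal M^*(u-9v^{-1})=0.$$
Take the inner product with $u-9v^{-1}$ and put $w=P(u^{1/2})v$. Then
$$0\ge\langle u-9v^{-1},v-9u^{-1}\rangle=\operatorname{tr}(w-18e+81w^{-1}).$$
Each eigenvalue $\lambda$ of $w$ contributes a positive multiple of $(\lambda-9)^2/\lambda$. Hence $w=9e$, that is, $v=9u^{-1}$.

For this pair, $\langle u,v\rangle=9n$. Also $6n\le\operatorname{tr}(u+v)\le141n=\sigma$, where the upper bound is (3.8). Define
$$\sigma z_2=(6e-u)^+,\qquad\sigma z_1=6e-\sigma z_2,\qquad\sigma z_3=u-\sigma z_1,\qquad\sigma z_4=v-\sigma z_2.$$
These elements lie in $K$; for the last one, use $9/t\ge\max\{6-t,0\}$ for $t>0$. Their traces add up to $\operatorname{tr}(u+v)\le\sigma$. So a nonnegative multiple $z_5$ of $e$ completes $z$ to an element of $\Delta(V^5)$.

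In (2.6) we then have $x=\hat x=u-\frac1{12}e$, $y=\hat y=v-\frac1{12}e$ and $d_1=d_2=0$. Therefore
$$n\Psi(z)=9n-\tfrac1{12}\operatorname{tr}(u+v)+\tfrac n{144}\le9n.$$

(ii) The bound on $\langle x,y\rangle$ is immediate. Let $\delta=\max\{\|d_1\|_\infty,\|d_2\|_\infty\}$. Then $x,y\succeq-(\frac1{12}+\delta)e$, so (2.4) gives $\langle x,y\rangle\ge-32n(\frac1{12}+\delta)$. Thus $968\delta\le10+8/3$, which implies $\delta\le1/72$. □

**Lemma 3.6.** *Suppose that (2.3) is well scaled, and that the matrices of $\mathcal J$ and $\mathcal J^*\mathcal J$ are given. In an expected $O(\sqrt\rho\,n^2\log^4n)$ operations, one can find $x$, $y=\mathcal M(x)+q$ and $s$ such that*
$$0\preceq s\preceq e,\qquad x\succeq6s-\tfrac16e,\qquad y\succeq6(e-s)-\tfrac16e,\qquad\langle x,y\rangle\le10n. \tag{3.9}$$

*Proof.* We have $\|\mathcal J\|\le1$, and (2.5) gives $\|\mathcal J(q)\|_2\le32n$. So the linear parts and constant terms of the affine functions (2.6) have norm $O(n)$. The same is then true of the Hessian and the linear term of $\langle x,y\rangle/n$. Moreover,
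$$\max\{\|d_1\|_\infty,\|d_2\|_\infty\}=\lambda_{\max}(d_1,-d_1,d_2,-d_2,0).$$
Hence, up to an additive constant, $\Psi=C_1n\psi$, where $C_1$ is an absolute constant and $\psi$ satisfies the hypotheses of Proposition 3.4 with $W=V^5$.

The Hessian of $\langle x,y\rangle$ as a function of $\hat x+\hat y$ is $\mathcal J+\mathcal J^*-2\mathcal J^*\mathcal J$. The data of $\psi$ can therefore be assembled in $O(n^2)$ operations.

With a suitable absolute constant $\nu$, Proposition 3.4 returns $z$ such that $\mathbb E(\Psi(z)-\min\Psi)\le1/2$. By Markov's inequality and Lemma 3.5(i), $\Psi(z)\le10$ with probability at least $1/2$.

Let $p$ be the least power of two with $p\ge\max\{2,\log_2n\}$. Accept $z$ if
$$\langle x,y\rangle\le10n,\qquad\operatorname{tr}d_1^{\,p}\le36^{-p},\qquad\operatorname{tr}d_2^{\,p}\le36^{-p}.$$
Otherwise run the solver again. The test costs $O(n^2)$ operations and $O(\log p)$ squarings. By (2.1) and Lemma 3.5(ii), it is passed whenever $\Psi(z)\le10$. The expected number of runs is thus at most two.

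Put $\delta=1/36$. Every accepted $z$ satisfies $\|d_1\|_\infty,\|d_2\|_\infty\le\delta$. Set $s=\sigma z_1/(6+\delta)$. Since $0\preceq\sigma z_1\preceq6e+d_2$, we have $0\preceq s\preceq e$. Also $\sigma z_1\succeq6s$ and
$$\sigma z_2=6e+d_2-(6+\delta)s\succeq6(e-s)-2\delta e.$$
By (2.6),
$$x\succeq\sigma z_1-(\tfrac1{12}+\delta)e,\qquad y\succeq\sigma z_2-(\tfrac1{12}+\delta)e.$$
As $\frac1{12}+3\delta=\frac16$, this proves (3.9). □

The element $s$ determines the next scaling.

**Theorem 3.7.** *Let $\mathcal M$ be monotone. Suppose that (2.3) has a solution with $\operatorname{tr}(x^*+y^*)\le R$, where $R\ge1$ is known. For $0<\epsilon<1$, put*
$$J=\lceil\log_2(30nR^2/\epsilon)\rceil.$$
*There is a randomized algorithm whose output is always an $\epsilon$-solution. It uses $J+1$ inversions and $J$ multiplications of $n\times n$ matrices, and an expected*
$$O(J\sqrt\rho\,n^2\log^4n)$$
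*further operations. In particular, its expected cost is $O(n^\omega\log(nR/\epsilon))$ if $\rho$ is bounded or if $\omega>9/4$.*

*Proof.* Let $\mu_j=R^22^{-j}$ and $\tau_j=2R\,4^{-j}$. We construct points $X_j$, with $Y_j=\mathcal M(X_j)+q$, and linear automorphisms $G_j$ of $K$ such that
$$G_j^{-1}(X_j+\tau_je)\succeq e,\qquad G_j^*(Y_j+\tau_je)\succeq\mu_je,\qquad\langle X_j,Y_j\rangle\le30n\mu_j. \tag{3.10}$$
By self-duality, each $G_j^*$ is also an automorphism of $K$.

*The start.* Take $X_0=-(I+\mathcal M)^{-1}q$ and $G_0=RI$. Then $Y_0=-X_0$, and $\|X_0\|_\infty\le R$ by (2.5). So (3.10) holds for $j=0$.

*The scaled problem.* Assume (3.10) for some $j$, and put
$$\mathcal M_j=\mu_j^{-1}G_j^*\mathcal MG_j,\qquad q_j=\mu_j^{-1}G_j^*q.$$
The transformation $\mathcal M_j$ is monotone. The SCLCP with data $(\mathcal M_j,q_j)$ has the solution $x_j^*=G_j^{-1}x^*$, $y_j^*=\mu_j^{-1}G_j^*y^*$. By (3.10) and (2.4),
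$$\operatorname{tr}(x_j^*+y_j^*)\le\frac{\langle Y_j+\tau_je,x^*\rangle+\langle X_j+\tau_je,y^*\rangle}{\mu_j}\le30n+\frac{\tau_jR}{\mu_j}\le32n.$$
Thus this problem is well scaled.

*The update.* After one inversion and one multiplication, apply Lemma 3.6 to $(\mathcal M_j,q_j)$ to obtain $x,y,s$. Set
$$h=\tfrac13(e+5s),\qquad G_{j+1}=G_jP(h),\qquad X_{j+1}=\tfrac34G_jx+\tfrac14X_j.$$
For $0\le t\le1$,
$$\Big(\frac{1+5t}3\Big)^2\le\frac92t+\frac18,\qquad\frac12\Big(\frac{1+5t}3\Big)^{-2}\le\frac92(1-t)+\frac18.$$
Indeed, both left sides are convex, and both inequalities hold at $t=0$ and $t=1$. Together with (3.9) and (3.10), they give
$$\begin{aligned}
G_j^{-1}(X_{j+1}+\tau_{j+1}e)&\succeq\tfrac34x+\tfrac14e\succeq\tfrac92s+\tfrac18e\succeq h^2,\\
\mu_j^{-1}G_j^*(Y_{j+1}+\tau_{j+1}e)&\succeq\tfrac34y+\tfrac14e\succeq\tfrac92(e-s)+\tfrac18e\succeq\tfrac12h^{-2}.
\end{aligned}$$
Apply $P(h)^{-1}$ to the first line and $P(h)$ to the second. This yields the first two conditions of (3.10) for $j+1$.

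The function $X\mapsto\langle X,\mathcal M(X)+q\rangle$ is convex, and its value at $G_jx$ is $\mu_j\langle x,y\rangle$. Hence
$$\langle X_{j+1},Y_{j+1}\rangle\le\tfrac34\cdot10n\mu_j+\tfrac14\cdot30n\mu_j=30n\mu_{j+1}.$$
This completes the induction.

*The output and the cost.* By (3.10), $X_J,Y_J\succeq-\tau_Je$ and $\langle X_J,Y_J\rangle\le30n\mu_J$. Both $\tau_J$ and $30n\mu_J$ are at most $\epsilon$, so $X_J$ is an $\epsilon$-solution.

The scaled data are updated by $\mathcal M_{j+1}=2P(h)\mathcal M_jP(h)$ and $q_{j+1}=2P(h)q_j$. These updates and that of $G_j$ require applying $P(h)$ to $O(n)$ rows and columns, at a cost of $O(\sqrt\rho\,n^2)$. The rest of the work is counted in Lemma 3.6. The last assertion follows from $\omega>2$ and $\sqrt\rho\le(2n)^{1/4}$. □

Under strong monotonicity, the bound $R$ is automatic and the error can be measured as in [25].

**Theorem 3.8.** *Let $\mathcal M$ be strongly monotone with constant $a_0$. Let $\Gamma\ge2$ be a known upper bound for $\|\mathcal M\|$, $\|q\|_2$ and $1/a_0$. For $0<\epsilon<1$, the algorithm of Theorem 3.7 finds $x$ with*
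$$\|x-x^*\|_2\le\epsilon$$
*in $O(\log(n\Gamma/\epsilon))$ phases, where $x^*$ is the unique solution of (2.3).*

*Proof.* Existence and uniqueness follow from [12, Theorem 2.3.3]. From $\langle x^*,y^*\rangle=0$ we get $\|x^*\|_2\le\|q\|_2/a_0\le\Gamma^2$, and then $\|y^*\|_2\le\Gamma^3+\Gamma$. So we may take $R=3n\Gamma^3$. An $\epsilon'$-solution satisfies
$$a_0\|x-x^*\|_2^2\le\langle x,y\rangle-\langle x,y^*\rangle-\langle x^*,y\rangle\le\epsilon'(1+R).$$
Choose $\epsilon'=\epsilon^2/(\Gamma(1+R))$. □

The last result requires neither strict feasibility nor a bound on dual solutions.

**Corollary 3.9.** *Consider*
$$\phi^*=\min\{\phi(x):=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\ :\ \mathcal Ax=b,\ x\in K\}.$$
*Here $H$ is self-adjoint and positive semidefinite, $\mathcal A$ has at most $n$ rows, and the data are normalized so that $\|H\|,\|\mathcal A\|,\|c\|_2\le1$. Suppose that some minimizer has $2$-norm at most a known $R\ge1$. For $0<\epsilon<1$, one can find $x\in K$ with*
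$$\phi(x)\le\phi^*+\epsilon,\qquad\|\mathcal Ax-b\|_2\le\epsilon$$
*in an expected*
$$O\big((n^\omega+\sqrt\rho\,n^2\log^4n)\log(nR/\epsilon)\big)$$
*operations. Over products of orthants and second-order cones, and in particular for linear programs, this is $O(n^\omega\log(nR/\epsilon))$.*

*Proof.* Put $\lambda=\epsilon/R^2$ and $\kappa=20R^2/\epsilon^3$. Let $\bar x$ minimize
$$\phi(x)+\frac\lambda2\|x\|_2^2+\frac\kappa2\|\mathcal Ax-b\|_2^2$$
over $K$. Comparison with the given minimizer shows that the minimum value is at most $\phi^*+\epsilon/2$. In particular, $\phi(\bar x)\le\phi^*+\epsilon/2$.

We have $\phi^*\le3R^2/2$, and $\phi(x)+\frac\lambda2\|x\|_2^2\ge-1/(2\lambda)$ for all $x$. Hence
$$\frac\kappa2\|\mathcal A\bar x-b\|_2^2\le\frac{3R^2}2+\frac\epsilon2+\frac{R^2}{2\epsilon}\le\frac{5R^2}{2\epsilon},$$
so $\|\mathcal A\bar x-b\|_2\le\epsilon/2$.

The point $\bar x$ solves (2.3) with $\mathcal M=H+\lambda I+\kappa\mathcal A^*\mathcal A$ and $q=c-\kappa\mathcal A^*b$. Since $\|b\|_2\le R$, Theorem 3.8 applies with $\Gamma$ polynomial in $R/\epsilon$.

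Compute $x'$ with $\|x'-\bar x\|_2\le\epsilon'$, and return $x=x'+\epsilon'e$. Then $x\in K$ and $\|x-\bar x\|_2\le(1+\sqrt n)\epsilon'$. The function $\phi$ is $(\Gamma^2+2)$-Lipschitz within distance $1$ of $\bar x$. It therefore suffices to take
$$\epsilon'=\frac{\epsilon}{2(1+\sqrt n)(\Gamma^2+2)}.\qquad\square$$

## 4 Conclusion

A solvable monotone SCLCP with a known solution bound reduces to logarithmically many matrix inversions and multiplications, together with $O(\sqrt\rho\,n^2\log^4n)$ expected operations per inversion. Unlike the method of [25], ours keeps its penalty parameter fixed and gains accuracy by changing coordinates with automorphisms of the cone.

The result concerns operation counts in exact arithmetic. Its constants are large, and we have not studied bit complexity or numerical stability. It remains open whether randomization can be avoided at the same cost, and whether the factor $\sqrt\rho$ can be removed for large semidefinite blocks.

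## References

[1] R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, *IEEE Trans. Inform. Theory* 48 (2002) 569–579.

[2] A. Alacaoglu and Y. Malitsky, Stochastic variance reduction for variational inequality methods, in: *Proc. COLT*, 2022.

[3] J. van den Brand, A deterministic linear program solver in current matrix multiplication time, in: *Proc. SODA*, 2020.

[4] J.R. Bunch and J.E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, *Math. Comp.* 28 (1974) 231–236.

[5] I. Canyakmaz, W. Lin, G. Piliouras and A. Varvitsiotis, Multiplicative updates for online convex optimization over symmetric cones, arXiv:2307.03136, 2023.

[6] Y. Carmon, Y. Jin, A. Sidford and K. Tian, Variance reduction for matrix games, in: *Proc. NeurIPS*, 2019.

[7] Y. Carmon, Y. Jin, A. Sidford and K. Tian, Coordinate methods for matrix games, in: *Proc. FOCS*, 2020.

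[8] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Math. Program.* 153 (2015) 687–713.

[9] M.B. Cohen, Y.T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, *J. ACM* 68 (2021), Article 3.

[10] D. Coppersmith and S. Winograd, Matrix multiplication via arithmetic progressions, *J. Symbolic Comput.* 9 (1990) 251–280.

[11] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[12] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[13] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[14] L. Faybusovich, Euclidean Jordan algebras and interior-point algorithms, *Positivity* 1 (1997) 331–357.

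[15] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, Solving SDP faster: a robust IPM framework and efficient implementation, in: *Proc. FOCS*, 2022.

[16] S. Jiang, Z. Song, O. Weinstein and H. Zhang, A faster algorithm for solving general LPs, in: *Proc. STOC*, 2021.

[17] Y.T. Lee, Z. Song and Q. Zhang, Solving empirical risk minimization in the current matrix multiplication time, in: *Proc. COLT*, 2019.

[18] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* 15 (2004) 229–251.

[19] C.T. Nguyen, J.H. Alcantara, Z. Hao and J.-S. Chen, Smoothing penalty approach for solving second-order cone complementarity problems, *J. Global Optim.* 91 (2025) 39–58.

[20] J. Peña and N. Soheili, Solving conic systems via projection and rescaling, *Math. Program.* 166 (2017) 87–111.

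[21] Z. Song and R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming, arXiv:2611.30757, 2026.

[22] J. Tao, G.Q. Wang and L. Kong, The Araki–Lieb–Thirring inequality and the Golden–Thompson inequality in Euclidean Jordan algebras, *Linear Multilinear Algebra* 70 (2022) 4228–4243.

[23] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619, 2025.

[24] S. Wang and X.Q. Yang, A power penalty method for linear complementarity problems, *Oper. Res. Lett.* 36 (2008) 211–214.

[25] H. Zhai, Y. Li, Q. Meng, L. Kong and J. Tao, A power penalty method for linear complementarity problems over symmetric cones, *Pac. J. Optim.* 13 (2017) 365–374.
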